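# Cascading α-Neighbor K-Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the α-neighbor K-center problem we place K centers in a metric space so that every other vertex has α centers within a small radius. We ask what happens when a vertex, once covered, may help to cover others. For a fixed radius this is target set selection, where the number of centers is very hard to approximate. We show that the radius is much easier to approximate.

When all vertices have the same requirement α, we give a polynomial time algorithm with approximation factor min{α, 3}. This factor is the best possible for every α unless P = NP, and for α ≥ 3 it remains so if the number of centers may be multiplied by any constant. When each vertex has its own requirement, we obtain a factor of 6, against a lower bound of 3. Both algorithms allow arbitrary nonnegative costs on the centers and never exceed the budget. In particular, for any graph $G$ and any thresholds, one can find in polynomial time a target set of $G^6$ that costs no more than the cheapest target set of $G$.

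## 1. Introduction

Let $(V,d)$ be a metric space with $n$ vertices, and let the threshold graph $G_r$ join distinct vertices at distance at most $r$. The α-neighbor K-center problem asks for the least $r$ for which there is a set $\mathcal S$ of at most $K$ centers such that every vertex of $V-\mathcal S$ has α neighbors in $\mathcal S$ in $G_r$. Krumke [13] obtained an approximation factor of 4. Khuller, Pless and Sussmann [11] and Chaudhuri, Garg and Ravi [5] obtained the optimal factor of 2, and [11] also gives a factor of 4 when centers have costs.

Khuller, Pless and Sussmann contrast this problem, in which centers need no coverage, with a version in which they do. The exemption makes their problem the first round of a spreading process, and it is natural to let the process continue. In sensor localization, for example, $K$ anchors know their positions. A sensor that hears three located sensors computes its own position and then serves as a reference for others [15]. One would like to place the anchors so as to minimize the radio range.

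Formally, let each vertex $v$ of a graph $G$ have an integer *requirement* $\alpha(v)$. Initially the vertices of $\mathcal S$ are active. A vertex $v$ becomes active as soon as it has $\alpha(v)$ active neighbors. We call $\mathcal S$ a *target set* of $G$ if every vertex eventually becomes active. Given costs $c(v)\ge 0$, the *cascading K-center problem* is to find

$$\min\{\,r : G_r \text{ has a target set } \mathcal S \text{ with } c(\mathcal S)\le K\,\},$$

together with such a set. The problem is *uniform* if all requirements equal one number $\alpha\ge1$. Cascading can lower the optimum by an unbounded factor. On the points $1,\dots,n$ of a line with $K=\alpha$ centers, radius α suffices, whereas a single round needs radius about $n/2$.

Earlier work fixes the graph and minimizes the size of the target set. Chen [6] showed that this cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial time algorithms, even with requirements at most 2. Charikar, Naamad and Wirth [4] raised the bound to $n^{1/2-\epsilon}$ for general requirements under a planted dense subgraph conjecture, and Bazgan et al. [2] proved parameterized inapproximability. The problem is NP-hard even in unit disk graphs [8]. Exact algorithms exist for special classes such as trees [6] and complete graphs with costs [7]. We know of no earlier approximation algorithm for the radius.

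### 1.1. Our Results

We determine the approximability of the uniform problem for every α, and we give a constant factor for arbitrary requirements. The algorithms are deterministic and allow costs, and their running time is polynomial even when the requirements are part of the input. The lower bounds hold with unit costs. In the table, † marks a factor that cannot be improved unless P = NP.

| Requirements | Approximation factor | Lower bound |
|---|---|---|
| Uniform, α = 1 | 1 | 1 |
| Uniform, α = 2 | 2† | 2 |
| Uniform, any α ≥ 3 | 3† | 3, even with $O(K)$ centers |
| Arbitrary | 6 | 3 |

The main results are the factor of 6 (Theorem 3.5) and the lower bound of 3 (Theorem 4.4). We do not know the best factor for arbitrary requirements, and we do not treat the vertex weights considered in [11].

## 2. Uniform Cascading K-Center Problems

We use the threshold method of Hochbaum and Shmoys [10]. Let $G^\rho$ join distinct vertices at distance at most ρ in $G$. Suppose that for any graph $G$ we can find a target set of $G^\rho$ that costs no more than the cheapest target set of $G$. Run this procedure on $G_r$ for $r=0$ and for each pairwise distance, in increasing order, and stop at the first output of cost at most $K$. At that point $r$ is at most the optimal radius. Since $(G_r)^\rho\subseteq G_{\rho r}$, we have a ρ-approximation.

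From now on, distances are measured in the unweighted graph $G$. We write $B(v,j)$ for the ball of radius $j$ around $v$, $N(v)$ for the set of neighbors of $v$, and $N[v]=B(v,1)$. A set $F$ is *closed* in a graph if each $v\notin F$ has fewer than $\alpha(v)$ neighbors in $F$. The vertices eventually activated by $X$ form the smallest closed set containing $X$, which we call its *closure*.

### 2.1. Any α with costs

Call a vertex *thin* if its degree is less than α. Place a center on every thin vertex. Then treat each component $H$ of the graph induced by the other vertices as follows. For a vertex $v\in H$ with $t(v)$ thin neighbors, let $A(v)$ consist of its $\max\{0,\alpha-t(v)\}$ cheapest neighbors in $H$. These exist because $v$ is not thin. Place centers on the cheapest of the sets $A(v)$, $v\in H$.

**Theorem 2.1:** *This algorithm gives an approximation factor of $\min\{\alpha,3\}$ for the uniform cascading K-center problem with costs.*

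*Proof.* Let $S$ be any target set of $G$. It contains all thin vertices. If $H\subseteq S$, then $S\cap H$ contains every $A(v)$ with $v\in H$. Otherwise, the first vertex $v$ of $H-S$ to be activated has at least $\alpha-t(v)$ neighbors in $S\cap H$. In both cases we pay at most $c(S\cap H)$ in $H$, so our total cost is at most $c(S)$.

Let $F$ be the closure of our centers in $G^{\min\{\alpha,3\}}$. Each $H$ has a vertex $v$ with α of its $G$-neighbors in $F$, and so $v\in F$.

If $\alpha=1$, then $F$ contains the component of $v$ in $G$. If $\alpha=2$, then whenever $F$ contains both ends of an edge of $G$, it contains every neighbor of either end. Again $F$ contains the component of $v$.

If $\alpha\ge3$, every vertex of $B(v,2)$ is within distance 3 of all neighbors of $v$, so $B(v,2)\subseteq F$. Hence each neighbor of $v$ in $H$ also has α of its $G$-neighbors in $F$. Since $H$ is connected, repeating the argument gives $H\subseteq F$. □

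## 3. Non-Uniform Cascading K-Center Problems

With arbitrary requirements, a cascade may have to climb from low requirements to high ones, helped by centers at many places along the way. We show that in $G^6$ one local group of centers is enough to start it. After that, the vertices that the cascade has just activated can stand in for the centers it would have met later.

In this section $\mathrm{cl}(X)$ denotes closure in $G^6$, and "closed" refers to $G^6$. Balls, neighborhoods and degrees still refer to $G$. We often use the following immediate fact.

$$\text{If } F \text{ is closed and } |F\cap B(w,6)|\ge\alpha(w), \text{ then } w\in F. \tag{1}$$

### 3.1. Starters

Assume that $1\le\alpha(v)\le\deg(v)$ for all $v$. For vertices $x,p$ and an integer $q$, define

$$R=B(x,3),\qquad R_q=\{w\in R:\alpha(w)\le q\},\qquad L=R_{\alpha(p)}\cap B(p,2).$$

For an integer $0\le\theta\le n$, a set $T\subseteq R\cup N[p]$ is an *$(x,p,\theta)$-starter* if $|T|\ge\alpha(p)$ and

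$$|(T\cap R)\cup L\cup R_q|>q\qquad\text{for } q=0,1,\dots,\theta-1. \tag{2}$$

The set $R$ is a clique in $G^6$, so finding a starter is a variant of target set selection with costs in a complete graph, which was solved in [7].

**Lemma 3.1:** *Every $(x,p,\theta)$-starter $T$ satisfies $\mathrm{cl}(T)\supseteq L\cup R_\theta$. A cheapest one, if any exists, can be found in polynomial time.*

*Proof.* Let $F=\mathrm{cl}(T)$. Each $w\in L$ has $T\subseteq B(w,6)$ and $\alpha(w)\le|T|$, so $L\subseteq F$. Put $q=|F\cap R|$. By (1), $R_q\subseteq F$. The set in (2) therefore lies in $F\cap R$ and has at most $q$ elements. Hence $q\ge\theta$, and $R_\theta\subseteq F$.

The conditions on $T$ are integer lower bounds on the sizes of its intersections with $R\cup N[p]$ and with the sets $R-(L\cup R_q)$. These sets are nested, so the constraint matrix has the consecutive ones property and is totally unimodular. A cheapest starter can thus be found by linear programming. □

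### 3.2. Any requirements with costs

The algorithm finds a largest set that can be activated from a single closed neighborhood. It buys a starter that activates this set, and then deletes the set. All quantities are computed in the current graph with the current requirements.

```
NON-UNIFORM CASCADING K-CENTER ALGORITHM(G).
𝒮 = ∅.
while G has a vertex do
    if some v has α(v) ≤ 0 then Z = {v} and T = ∅.
    else if some v has α(v) > deg(v) then Z = T = {v}.
    else
        choose y maximizing |cl(N[y])|, and let Z = cl(N[y]).
        for each triple (x,p,θ), find a cheapest starter, if one exists.
        among these, let T be the cheapest with cl(T) ⊇ Z.
    𝒮 = 𝒮 ∪ T.
    for all u ∉ Z, set α(u) = α(u) − |N(u) ∩ Z|.
    delete Z from G.
end-proc
```

Consider an iteration in which the third case applies, and let $S$ be any target set of the current graph $G$. We will show that $T$ exists and that $c(T)\le c(S\cap Z)$.

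Fix an order in which $S$ activates the vertices of $V-S$ one at a time. We trace this process backwards from $y$, defining vertices $v_i$ and sets $P_i$ with decreasing indices.

- Let $v_{k+1}=y$ and $P_{k+1}=N[y]$.
- Let $v_k$ be a vertex of maximum requirement in $P_{k+1}$, and let $P_k=N(v_k)-S$.
- For $i\le k$, as long as $P_i\neq\emptyset$, let $v_{i-1}$ be a vertex of maximum requirement in $P_i$. Let $P_{i-1}$ consist of the neighbors of $v_{i-1}$ outside $S$ that were activated before it.

The activation times of $v_{k-1},v_{k-2},\dots$ strictly decrease, so the construction stops. Choose the offset $k$ so that it stops with $P_0=\emptyset$. Consecutive vertices $v_i,v_{i+1}$ are adjacent or equal. Put $Q_i=S\cap N(v_i)$. For $0\le i\le k$ we have

$$P_i \text{ and } Q_i \text{ are disjoint subsets of } N(v_i), \text{ and } |P_i|+|Q_i|\ge\alpha(v_i); \tag{3}$$

$$P_{i+1}\subseteq N[v_{i+1}]\subseteq B(v_i,2), \text{ and } \alpha(w)\le\alpha(v_i) \text{ for all } w\in P_{i+1}. \tag{4}$$

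Combining (1) and (4) gives the following.

$$\text{If } F \text{ is closed and } |F\cap B(v_i,4)|\ge\alpha(v_i), \text{ then } P_{i+1}\subseteq F. \tag{5}$$

For $0\le i\le k$, let $e(i)$ be the largest $j\in\{i,\dots,k\}$ such that $v_{i+1},\dots,v_j$ all lie in $B(v_j,2)$. The value $j=i$ qualifies vacuously. Define

$$T_i=Z\cap(Q_i\cup Q_{i+1}\cup\dots\cup Q_{e(i)}),$$

and call $i$ *light* if $\alpha(v_i)\le|T_i|$.

Let $s\le k$ be the largest index that is light or satisfies $N[v_s]\not\subseteq Z$. Such an index exists, because if $N[v_0]\subseteq Z$, then $0$ is light by (3). Thus, for $s<i\le k$, the index $i$ is not light and $N[v_i]\subseteq Z$.

The next lemma replaces centers by previously activated vertices.

**Lemma 3.2:** *Let $s<l\le k$, and suppose that $v_{s+1},\dots,v_l$ do not all lie in $B(v_l,2)$. Then every closed set containing $P_{s+1},\dots,P_l$ contains $P_{l+1}$.*

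*Proof.* Let $i$ be the last index before $l$ with $v_i\notin B(v_l,2)$. Then $i>s$ and $e(i)\ge l$, and $v_i$ is at distance exactly 3 from $v_l$. So $N[v_i]$ and $N[v_l]$ are disjoint subsets of $Z\cap B(v_l,4)$. Since $i$ is not light,

$$|Q_i|+|Q_l|\le|T_i|<\alpha(v_i)\le|P_i|+|Q_i|.$$

Hence $|P_i|>|Q_l|$, and $|P_i\cup P_l|>|Q_l|+|P_l|\ge\alpha(v_l)$. Now apply (5). □

**Lemma 3.3:** *The index $s$ is light.*

*Proof.* Suppose not. Then there is a vertex $u\in N[v_s]-Z$. Let $w$ have maximum requirement in $N[v_s]$, and let $F=\mathrm{cl}(N[w])$. Since $|N[w]|\ge\alpha(w)$ and $N[w]\subseteq B(v_s,2)$, fact (1) gives $N[v_s]\subseteq F$.

We prove by induction that $P_{l+1}\subseteq F$ for $l=s,\dots,k$. There are three cases.

First suppose that $v_s\in B(v_l,2)$. We claim that $\alpha(v_l)\le\alpha(w)$. For $l=s$ this follows from the choice of $w$. For $l>s$ we have $N[v_l]\subseteq Z\cap B(u,4)$. As $Z$ is closed and $u\notin Z$,

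$$\alpha(v_l)\le|N[v_l]|<\alpha(u)\le\alpha(w).$$

This proves the claim. Since $N[w]\subseteq F\cap B(v_l,4)$, we may apply (5).

Next suppose that $v_s\notin B(v_l,2)$, but that $v_{s+1},\dots,v_l$ all lie in $B(v_l,2)$. Then $s<l\le e(s)$, and $v_s$ is at distance exactly 3 from $v_l$. Since $s$ is not light,

$$|Q_l|\le|T_s|<\alpha(v_s)\le|N[v_s]|.$$

The sets $N[v_s]$ and $P_l$ are disjoint and lie in $F\cap B(v_l,4)$. By (3) they have at least $\alpha(v_l)$ vertices in total, so (5) applies again.

The remaining case is Lemma 3.2.

We conclude that $N[y]=P_{k+1}\subseteq F$. Thus $\mathrm{cl}(N[w])\supseteq Z\cup\{u\}$, which contradicts the choice of $y$. □

**Lemma 3.4:** *There is a triple $(x,p,\theta)$ such that $S\cap Z$ contains an $(x,p,\theta)$-starter, and the closure of every $(x,p,\theta)$-starter contains $Z$.*

*Proof.* Put $j=e(s)$, $x=v_j$, $p=v_s$ and $\theta=\max_{s<l\le j}\alpha(v_l)$, with $\theta=0$ if $j=s$. For $s\le l\le j$ we have $v_{l+1}\in B(x,2)$, and hence $N[v_{l+1}]\subseteq R$. By (4),

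$$P_{s+1}\subseteq L,\qquad P_{l+1}\subseteq R_{\alpha(v_l)}\quad\text{for } s<l\le j. \tag{6}$$

We first show that $T_s$, which is a subset of $S\cap Z$, is a starter. It lies in $R\cup N[p]$, and $|T_s|\ge\alpha(p)$ by Lemma 3.3. Given $0\le q<\theta$, let $l$ be the first index in $\{s+1,\dots,j\}$ with $\alpha(v_l)>q$. By (6), $P_l\subseteq L\cup R_q$. Also $Q_l\subseteq T_s\cap R$. So the set in (2) has at least $|P_l|+|Q_l|\ge\alpha(v_l)>q$ elements, as required.

Now let $F$ be the closure of any $(x,p,\theta)$-starter. By Lemma 3.1 and (6), $F$ contains $P_{s+1},\dots,P_{j+1}$. For $j<l\le k$, the maximality of $j=e(s)$ gives the hypothesis of Lemma 3.2. By induction, $F$ contains $P_{k+1}=N[y]$, and hence it contains $Z$. □

**Theorem 3.5:** *For any graph $G$, any requirements and any nonnegative costs, the algorithm finds in polynomial time a target set of $G^6$ that costs no more than the cheapest target set of $G$. It therefore gives an approximation factor of 6 for the cascading K-center problem with arbitrary requirements and costs.*

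*Proof.* We use induction on the number of vertices. Let $S$ be a cheapest target set of $G$. The first iteration finds a nonempty set $Z$ and a set $T$ with $\mathrm{cl}(T)\supseteq Z$ and $c(T)\le c(S\cap Z)$. This is clear in the first case. In the second case $v$ must belong to $S$, and in the third we use Lemma 3.4.

The set $S-Z$ is a target set of $G-Z$ under the reduced requirements, with the same activation order. By induction, the later iterations find a target set $T'$ of $(G-Z)^6$ under those requirements, with $c(T')\le c(S-Z)$.

In $G^6$, the set $T$ activates $Z$, which gives each remaining vertex $u$ at least $|N(u)\cap Z|$ active neighbors in $Z$. Since $(G-Z)^6\subseteq G^6$, the set $T'$ then activates the rest. Finally, $c(T\cup T')\le c(S)$.

There are at most $n$ iterations, and each computes $O(n^3)$ starters and closures. □

## 4. Lower Bounds

In this section all costs are 1 and all requirements equal a fixed α.

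### 4.1. α = 2

Deciding whether a graph with all requirements 2 has a target set of size at most $K$ is NP-hard [3]. Put adjacent vertices at distance 1 and all other pairs at distance 2. An algorithm with factor below 2 would decide this question, so we obtain the following.

**Theorem 4.1:** *For α = 2, no factor smaller than 2 can be achieved in polynomial time unless P = NP.*

### 4.2. Any α ≥ 3

The outline of the reduction follows Chen [6]: centers choose labels, and satisfying all constraints activates the unused labels. The difficulty is that squaring the graph lets a cascade cross gates that should stop it. We build a gate that needs all its inputs in $G$ and still needs two of them in $G^2$, and we then amplify this weak guarantee.

We use two known results.

**Label Cover [1, 9, 14].** An instance consists of a biregular bipartite graph $(A,B,E)$ and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\ell$ satisfies the edge $e=(a,b)$ if $\pi_e(\ell(a))=\ell(b)$. For every $\delta>0$ there is an alphabet Σ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than a δ fraction.

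**Threshold circuits (Kozachinskiy and Podolskii [12, Theorem 3]).** Fix $D\ge4$. Given $m$, one can construct in time polynomial in $m$ a circuit on $(D-1)m+1$ variables that outputs 1 exactly when at least $m+1$ variables equal 1. The circuit uses no constants or negations. Each of its gates has $D$ inputs and outputs 1 exactly when at least two of them equal 1.

**Gates.** Put $D=\alpha^4$. A *cell* is an independent set of α vertices, and distinct cells are disjoint. A *gate* with output cell $O$ and input cells $I_1,\dots,I_D$, which may repeat, is built from a new complete α-ary tree with levels $0,\dots,6$. Delete the root, and join each vertex of level 1 to all of $O$. Let $t_1,\dots,t_D$ be the vertices of level 4, and call $t_i$ together with its descendants *branch $i$*. Join each leaf of branch $i$ to all of $I_i$.

Our graph $G$ consists only of cells and gates. If all inputs of a gate are active, then in $G$ the whole gate and its output become active.

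Suppose that some cells are declared *hot* and the rest *cold*, in such a way that every gate with at least two hot inputs, counted with multiplicity, has a hot output. Let $F$ consist of

- all hot cells;
- branch $i$ and the parent of $t_i$, for each hot input $I_i$ of each gate;
- levels 1 to 4 of each gate with a hot output.

**Lemma 4.2:** *The set $F$ is closed in $G^2$.*

*Proof.* The vertices within distance 2 of a cell are its own vertices, levels 5 and 6 of the branches attached to it, and levels 1 and 2 of the gates that output to it. All of these are in $F$ if the cell is hot, and none is in $F$ if it is cold. Hence a path of length at most 2 from a vertex $v\notin F$ to $F$ meets no cell, and stays inside one gate.

If that gate has a hot output, then $v$ is on level 5 or 6 of a branch $i$ with a cold input. If it has a cold output, then the part of $F$ in the gate is a single branch $i$ together with the parent of $t_i$. In both cases, the only vertices of $F$ that can be within distance 2 of $v$ are $t_i$ and its parent. Since $\alpha\ge3$, the lemma follows. □

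**Rules.** Some cells will be called *main*. A *rule* has a set of $m\ge1$ main cells as inputs and one main cell as output. To implement it, take a new copy of the threshold circuit. Assign each input cell to $D-1$ variables, and assign any one input cell to the remaining variable. Realize every circuit gate by a gate as above. The final gate outputs to the output of the rule, and every other gate outputs to a new *private* cell.

If all inputs of a rule are active, then in $G$ its whole implementation and its output become active. On the other hand, if $h$ input cells are given the value 1 and the others 0, the circuit outputs 1 only if $(D-1)h+1\ge m+1$. This requires $h\ge m/D$.

Call a set $\mathcal M$ of main cells *stable* if it contains the output of every rule that has at least a $1/D$ fraction of its inputs in $\mathcal M$.

**Lemma 4.3:** *For every vertex set $S$ there is a set $\mathcal M_0$ of at most $|S|$ main cells with the following property. If some stable set $\mathcal M\supseteq\mathcal M_0$ omits a main cell, then $S$ is not a target set of $G^2$.*

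*Proof.* If a vertex of $S$ lies in a main cell, or in a branch whose input is a main cell, charge it to that cell. Every other vertex of $S$ lies in the implementation of one rule, and we charge it to the output of that rule. Let $\mathcal M_0$ be the set of charged cells.

Given $\mathcal M$, declare its cells hot. If the output of a rule is in $\mathcal M$, declare all its private cells hot. For every other rule, evaluate the circuit with the cells of $\mathcal M$ set to 1 and the other main cells set to 0, and declare hot the private cells of value 1. By stability, the final gate of such a rule has value 0.

Thus every gate with two hot inputs has a hot output. The set $F$ of Lemma 4.2 contains $S$, is closed in $G^2$, and misses the main cells outside $\mathcal M$. □

**Theorem 4.4:** *Fix $\alpha\ge3$ and $C\ge1$. Given a graph $G$ and an integer $K$, it is NP-hard to distinguish the case in which $G$ has a target set of size $K$ from the case in which $G^2$ has no target set of size at most $CK$. Hence, unless P = NP, no polynomial time algorithm for the uniform cascading K-center problem achieves a factor smaller than 3, even if it may use $CK$ centers.*

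*Proof.* Put $M=C\alpha$, and take a Label Cover instance with $\delta<1/(16D^4M)$. Replacing every vertex of $B$ by the same number of copies preserves biregularity and the best satisfiable fraction. So we may assume that $|B|\ge2DM|A|$.

Create main cells $X_{a,\sigma}$, $Y_{e,\tau}$ and $W_b$ for $a\in A$, $e\in E$, $b\in B$ and $\sigma,\tau\in\Sigma$. There are three types of rules:

1. $\{X_{a,\sigma}\}\to Y_{e,\pi_e(\sigma)}$, for each edge $e=(a,b)$ and each σ;
2. $\{Y_{e,\tau}: e \text{ is incident to } b\}\to W_b$, for each $b$ and τ;
3. $\{W_b:b\in B\}\to O$, for each $X$-cell or $Y$-cell $O$.

Let $K=\alpha|A|$. The construction takes polynomial time.

Suppose that a labeling $\ell$ satisfies all edges. Place centers on the cells $X_{a,\ell(a)}$. The rules of types 1 and 2 activate every $W_b$, and the rules of type 3 activate the remaining main cells. All implementations then become active, so we have a target set of $G$ of size $K$.

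Now suppose that no labeling satisfies more than a δ fraction of the edges, and let $|S|\le CK=M|A|$. Take $\mathcal M_0$ from Lemma 4.3. Let $\mathcal M$ be its smallest superset that meets the stability condition for the rules of types 1 and 2. We claim that $\mathcal M$ contains fewer than $|B|/D$ cells $W_b$. Given the claim, $\mathcal M$ is stable and omits a main cell, so $S$ is not a target set of $G^2$.

Suppose that the claim is false. Put $\Lambda(a)=\{\sigma:X_{a,\sigma}\in\mathcal M_0\}$, and note that $\mathcal M$ has the same $X$-cells as $\mathcal M_0$. Mark $b$ if $\mathcal M_0$ contains $W_b$ or some $Y_{e,\tau}$ with $e$ incident to $b$. At most $M|A|\le|B|/(2D)$ vertices are marked. So at least $|B|/(2D)$ unmarked vertices $b$ have $W_b\in\mathcal M$.

Each such $b$ has a label $\tau_b$ such that at least a $1/D$ fraction of its edges $e=(a,b)$ satisfy $\tau_b\in\pi_e(\Lambda(a))$. Call these edges *good*. By regularity, they form at least a $1/(2D^2)$ fraction of $E$.

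Since $\sum_a|\Lambda(a)|\le M|A|$, at most a $1/(4D^2)$ fraction of the edges have an end $a$ with $|\Lambda(a)|>4D^2M$. Give each of the vertices $b$ above the label $\tau_b$, give each $a$ with $\Lambda(a)\ne\emptyset$ a uniformly random label from $\Lambda(a)$, and label the other vertices arbitrarily. A good edge is satisfied with probability at least $1/|\Lambda(a)|$. The expected fraction of satisfied edges is therefore at least

$$\left(\frac1{2D^2}-\frac1{4D^2}\right)\frac1{4D^2M}=\frac1{16D^4M}>\delta.$$

This contradiction proves the claim.

Finally, let $d$ be the distance in $G$, truncated at 3. For a satisfiable instance, $K$ centers achieve radius 1. In the other case, any set of at most $CK$ centers needs radius at least 3, because $G_r\subseteq G^2$ for $r<3$. □
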